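\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
\textbf{GUARANTEED ESTIMATION FOR LINEAR DESCRIPTOR SYSTEMS\\
UNDER SEVERAL ENERGY BOUNDS:\\ HOW LARGE MUST THE FILTER BE?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We estimate linear functions of the solution of a linear descriptor difference equation from noisy observations, when the disturbance and the noise obey $r$ quadratic (energy) bounds instead of one. The system may vary in time, and no rank conditions are imposed. A recursive filter is asked to enclose the function in an interval at most $1+\eps$ times as long as the minimax one, at every horizon and for all data that can be explained with half of each bound. For fixed $r\ge2$ and state dimension $n$, the least number of reals such a filter must store is of order $n^2\ln^{2r-2}(1/\eps)$ as $\eps\to0$. For $r=2$ it is asymptotic to $\frac{(n+1)(n+2)}{2\pi^2}\ln^2(1/\eps)$. The upper bounds come from an explicit filter working in exact arithmetic. The lower bounds hold for all filters whose state is continuous in the observations and the observation matrices.

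\section*{Introduction.}
Let the vectors $x_0,\dots,x_N\in\R^n$ be linked by the descriptor equation
\begin{equation}\label{sys}
F_{k+1}x_{k+1}-C_kx_k=B_kf_k,\qquad F_0x_0=B_{-1}f_{-1}.
\end{equation}
The matrices may be rectangular and of any rank, and all dimensions other than $n$ may depend on $k$. We write $E$ for the identity matrix and $P^+$ for the pseudoinverse of $P$. The quantity to be estimated is $(\ell,x_N)$, where $\ell\in\R^n$. A function $\sum_k(\ell_k,x_k)$ of the whole trajectory reduces to this case once its running sum is adjoined to the state, which raises $n$ by one. Our hypotheses are the following.

\noindent\textbf{H1}\quad\emph{The available measurements are}
\begin{equation}\label{obs}
y_k=H_kx_k+g_k,\qquad k=0,\dots,N.
\end{equation}
\textbf{H2}\quad\emph{With $w_k=(f_{k-1},g_k)$, the unknown sequence $w=\{w_k\}_0^N$ satisfies}
\begin{equation}\label{bounds}
J_j(w):=\sum_{k=0}^N(W_{jk}w_k,w_k)\le1,\qquad j=1,\dots,r,
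\end{equation}
\emph{where each $W_{jk}$ is symmetric positive semidefinite and each $\sum_jW_{jk}$ is positive definite.}

The case $r=1$ covers the ellipsoid of Zhuk \cite{z06}, in which all sources of uncertainty share one bound. Bounding the disturbance and the noise separately gives $r=2$. Further bounds may be assigned to the initial state or to individual sensors.

For given data let $\A(x)$ be the set of all $w$ for which \eqref{sys}--\eqref{obs} has a solution with $x_N=x$. It is a nonempty affine subspace when $x$ lies in a certain linear subspace $\D_N$, and it is empty otherwise. Put
\[
X(\beta)=\{x:\ \max_jJ_j(w)\le\beta\text{ for some }w\in\A(x)\},\qquad \ell(Y)=\{(\ell,x):x\in Y\}.
\]

\begin{dfn}
The \emph{a-posteriori set} is $X=X(1)$. If it is nonempty, half the length of the interval $\ell(X)$ is the \emph{minimax a-posteriori error} $\hat\sigma$. When $\hat\sigma<\infty$, the midpoint of $\ell(X)$ is the \emph{minimax a-posteriori estimation}. The data are called \emph{regular} if $X(1/2)\ne\varnothing$.
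\end{dfn}

\begin{dfn}\label{filter}
Let $d_k=(F_k,C_{k-1},B_{k-1},H_k,W_{1k},\dots,W_{rk},y_k)$, with $C_{-1}=0$. An \emph{$\eps$-filter of dimension $D$} consists of a recursion $S_k=\Phi_k(S_{k-1},d_k)\in\R^D$, $S_{-1}=0$, and a rule that produces an interval $I$ from $N$, $S_N$ and $\ell$. We require that
\[
\ell(X)\subset I,\qquad |I|\le(1+\eps)\,|\ell(X)|
\]
for all $N$, all $\ell$ and all regular data. We also require that $S_N$ be continuous in $\{H_k,y_k\}_0^N$ when all $F_k=E$ and the remaining matrices are fixed.\footnote{This prevents packing many numbers into the digits of one. No continuity is required of the rule that produces $I$.} The least possible $D$ is denoted by $D_r(n,\eps)$.
\end{dfn}

For $r=1$ the problem has an exact solution. It goes back to Bertsekas and Rhodes \cite{br} for ordinary systems. For descriptor systems the estimation and the error were found in \cite{z06}, together with a recursion valid under a rank condition, and that condition was removed in \cite{z10}. These recursions store $O(n^2)$ numbers. For a general convex bounding set, \cite{z10} expresses the estimation through the support function of the a-posteriori set, without a recursion.

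The classical way to treat several bounds is to merge them into $\sum_j\lambda_jJ_j\le1$ and to intersect the resulting ellipsoids; see \cite{kv} for representations of this kind. The exact answer then involves a continuum of filters, one for each $\lambda$. Intersecting finitely many of them takes at least $(15\eps)^{-1/2}$ filters already for $r=2$, as the Example shows.

In the next section we extend the formulas of \cite{z06,z10} to H2, up to a prescribed error $\eps$, using $O(\ln^{2r-2}(1/\eps))$ single-ellipsoid filters. We then show that no $\eps$-filter has a dimension of smaller order, and that for $r=2$ even the leading constant cannot be lowered. We know of no earlier result on $D_r(n,\eps)$ for $r\ge2$.

Several tools are borrowed from approximation theory. Neumann series on a geometric family of boxes were used for diffusion equations by Cohen, Dahmen, Dolbeault and Somacal \cite{cdds}, and the exponent $2r-2$ appears in their upper bound. Rational interpolation with poles at the reflected nodes is standard. Lemma~\ref{blaschke} is a rough form of estimates of Newman \cite{newman} and Ganelius \cite{gan}. The use of antipodal points against continuous encodings follows \cite{dhm}.

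\section*{Minimax a-posteriori estimation.}
For $\mu\in(0,\infty)^r$ and $x\in\D_N$ put $V^\mu_N(x)=\min_{w\in\A(x)}\sum_j\mu_jJ_j(w)$. Starting from $\D_{-1}=\{0\}$ and $V^\mu_{-1}=0$, dynamic programming gives
\begin{equation}\label{rec}
\begin{split}
\D_k&=\{x:\ F_kx\in C_{k-1}\D_{k-1}+\operatorname{Im}B_{k-1}\},\\
V^\mu_k(x)&=\min\Bigl\{V^\mu_{k-1}(\tilde x)+\sum_j\mu_j(W_{jk}w_k,w_k)\Bigr\}.
\end{split}
\end{equation}
Here $w_k=(f,y_k-H_kx)$, and the minimum is over $\tilde x\in\D_{k-1}$ and $f$ with $F_kx-C_{k-1}\tilde x=B_{k-1}f$. This is a least-squares problem with linear constraints, so
\[
V^\mu_k(x)=(P^\mu_kx,x)-2(\rho^\mu_k,x)+\alpha^\mu_k,\qquad x\in\D_k .
\]
The coefficients become unique if we take $P_k^\mu$ symmetric with $P^\mu_k=\Pi_kP^\mu_k\Pi_k$ and $\rho^\mu_k=\Pi_k\rho^\mu_k$, where $\Pi_k$ is the orthogonal projector onto $\D_k$. Thus \eqref{rec} is a recursion for $\Pi_k,P^\mu_k,\rho^\mu_k,\alpha^\mu_k$. It is the usual single-ellipsoid filter, as in \cite{z10}.

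We omit the index $N$ when it is clear, and we write
\[
\Lambda=\Bigl\{\lambda\in(0,1)^r:\sum_j\lambda_j=1\Bigr\},\qquad L=\ln(1/\eps).
\]
The symbols $c_r,c_r',c_n$ stand for positive constants that depend only on their subscripts and may change between occurrences.

\begin{thm}\label{t1}
Let $r\ge2$ and $0<\eps\le1/10$. There are vectors $\mu_1,\dots,\mu_M\in(0,\infty)^r$ and real functions $\phi_1,\dots,\phi_M$ on $\Lambda$, depending only on $r$ and $\eps$, such that
\begin{equation}\label{count}
M\le c_rL^{2r-2},\qquad\text{and}\qquad M\le L^2/\pi^2+O(L\ln L)\ \text{ if }r=2,
\end{equation}
and the following holds under H1--H2 for every system, every $N$ and all data with $X\neq\varnothing$.

The error $\hat\sigma$ is finite if and only if $\Pi\ell\in\operatorname{Im}P^{\mu_1}$. In this case set
\begin{gather*}
(P_\lambda,\rho_\lambda,\alpha_\lambda)=\sum_{i=1}^M\phi_i(\lambda)\,(P^{\mu_i},\rho^{\mu_i},\alpha^{\mu_i}),\qquad \hat x_\lambda=P_\lambda^+\rho_\lambda,\\
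\sigma_\lambda=\bigl(1+\eps-\alpha_\lambda+(\rho_\lambda,\hat x_\lambda)\bigr)^{1/2}(P_\lambda^+\ell,\ell)^{1/2},\\
I=\Bigl[\,\sup_{\lambda\in\Lambda}\bigl((\ell,\hat x_\lambda)-\sigma_\lambda\bigr),\ \inf_{\lambda\in\Lambda}\bigl((\ell,\hat x_\lambda)+\sigma_\lambda\bigr)\Bigr].
\end{gather*}
Then
\begin{equation}\label{sandwich}
\ell(X)\subset I\subset\ell(X(1+\eps)).
\end{equation}
If moreover $X(1-\delta)\ne\varnothing$ for some $\delta>0$, then $\hat\sigma\le|I|/2\le(1+\eps/\delta)\hat\sigma$, and the midpoint of $I$ differs from the minimax a-posteriori estimation by at most $(\eps/\delta)\hat\sigma$.
\end{thm}

With one bound, one weight $\mu_1=1$, $\phi_1=1$ and $\eps=0$, the numbers $(\ell,\hat x_\lambda)$ and $\sigma_\lambda$ are the estimation and the error of \cite{z06,z10}. The next theorem shows that the counts \eqref{count} are the right ones among all filters, whatever their structure.

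\begin{thm}\label{t2}
Fix $n\ge1$ and $r\ge2$. For all sufficiently small $\eps$,
\[
c_r\,n^2L^{2r-2}\le D_r(n,\eps)\le c_r'\,n^2L^{2r-2}.
\]
For two bounds, as $\eps\to0$,
\[
D_2(n,\eps)=\frac{(n+1)(n+2)}{2\pi^2}\,L^2+O(L\ln L),
\]
where the implied constant depends on $n$.
\end{thm}

The growth in $\eps$ persists if the matrices are known beforehand and only a point estimate is wanted. It also persists for the plainest pair of bounds. The restriction to regular data cannot simply be dropped.

\begin{thm}\label{t3}
Fix $n\ge1$ and $r\ge2$. For all sufficiently small $\eps$ there is a number $M_*\ge c_rL^{2r-2}$, with $M_*=L^2/\pi^2-O(L\ln L)$ if $r=2$, for which the following hold.

\textup{(a)} There are a horizon $N$ and one fixed system with the following property. Suppose that $y_0,\dots,y_{N-1}$ are encoded by a continuous map into $\R^D$. Suppose that the code, $y_N$ and $\ell$ determine a number $t$ with $\sup_{x\in X}|(\ell,x)-t|\le(1+\eps)\hat\sigma$ whenever the data are regular. Then $D\ge nM_*$.

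\textup{(b)} Let $r=2$ and $n\ge2$. A filter that satisfies Definition~\ref{filter} for bounds of the form $J_1=\sum_k(Q_kf_k,f_k)$, $J_2=\sum_k(R_kg_k,g_k)$, with positive definite $Q_k,R_k$, has dimension at least $\frac12n(n+1)M_*$.

\textup{(c)} If Definition~\ref{filter} is imposed on all data with $X\ne\varnothing$, then no filter of finite dimension satisfies it.
\end{thm}

For comparison with (a), only $(n+1)M$ of the numbers stored in Theorem~\ref{t1} depend on the observations. All our lower bounds use time-varying weights. We do not determine the leading constant for $r\ge3$, and we do not study rounding errors.

\section*{Example.}
Theorem~\ref{t1} combines the stored quadratic functions linearly. We show what is lost if their ellipsoids are merely intersected. Let $n=1$, $r=2$, and let the state be constant, $x_k=x=f_{-1}$, with $B_0=0$. Take the observations $y_1=x+g_1=0$ and $y_2=g_2\in\R^2$, omit $g_0$ and $f_1$, and put
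\[
J_1=f_{-1}^2+f_0^2+g_{2,1}^2,\qquad J_2=f_{-1}^2+(g_1-f_0)^2+g_{2,2}^2 .
\]
For $t\in[0,1]$ let $y_{2,1}^2=(1-(1-t)^2)/2$ and $y_{2,2}^2=(1-t^2)/2$. These data are regular, as $x=f_0=0$ shows. After minimisation in $f_0$, the merged bound $uJ_1+(1-u)J_2\le1$ becomes
\[
x^2\le\frac12\Bigl(1+\frac{(u-t)^2}{1+u-u^2}\Bigr).
\]
The choices $u=t$ and $f_0=(1-t)g_1$ show that $X=\{x:x^2\le1/2\}$.

Suppose $M$ values of $u$ are selected before $y_2$ arrives. Some $t$ lies at distance at least $1/(2M)$ from all of them, and $1+u-u^2\le5/4$. For this $t$ the intersection is longer than $X$ by a factor of at least $(1+1/(5M^2))^{1/2}$. Accuracy $\eps\le1$ therefore requires $M\ge(15\eps)^{-1/2}$, whereas Theorem~\ref{t1} handles every system with $(1+o(1))\pi^{-2}\ln^2(1/\eps)$ weights.

\section*{Proofs.}
\begin{proof}[Proof of Theorem~\ref{t1}]
Put $\tau=\eps/(2r)$ and $\one=(1,\dots,1)$. We use two lemmas; all lemmas are proved at the end of the paper. In both of them $J_1,\dots,J_r$ are arbitrary nonnegative quadratic forms on a finite-dimensional space, the form $\|w\|^2=\sum_jJ_j(w)$ is positive definite, and $\A$ is a nonempty affine subspace. We denote by $v(\mu)$ the minimum of $\sum_j\mu_jJ_j$ on $\A$ and by $w_\mu$ the minimiser.

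\begin{lem}\label{interp}
There are $\mu_i$ and $\phi_i$, depending only on $r$ and $\eps$ and satisfying \eqref{count}, such that for all $\lambda\in\Lambda$ and $\nu=\lambda+\tau\one$
\[
\Bigl|\sum_i\phi_i(\lambda)v(\mu_i)-v(\nu)\Bigr|\le\frac\tau2\|w_\nu\|^2 .
\]
\end{lem}

\begin{lem}\label{dual}
If $v(\lambda)\le\beta$ for all $\lambda\in\Lambda$, then $\max_jJ_j(w)\le\beta$ for some $w\in\A$.
\end{lem}

Let $\hat V^\lambda=\sum_i\phi_i(\lambda)V^{\mu_i}$. We claim that
\begin{equation}\label{key}
V^\lambda(x)\le\hat V^\lambda(x)\le V^{\lambda+2\tau\one}(x),\qquad x\in\D,\ \lambda\in\Lambda .
\end{equation}
Apply Lemma~\ref{interp} to $\A(x)$. The left inequality follows from
\[
\hat V^\lambda(x)\ge v(\nu)-\tau\|w_\nu\|^2=\sum_j\lambda_jJ_j(w_\nu)\ge V^\lambda(x).
\]
For the right one, let $w\in\A(x)$. By the Pythagorean theorem, $\sum_j\nu_jJ_j(w)=v(\nu)+\sum_j\nu_jJ_j(w-w_\nu)$. Since $\nu_j\ge\tau$,
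\[
\sum_j(\lambda_j+2\tau)J_j(w)\ge v(\nu)+\tau\bigl(\|w-w_\nu\|^2+\|w\|^2\bigr)\ge v(\nu)+\frac\tau2\|w_\nu\|^2\ge\hat V^\lambda(x).
\]
This proves \eqref{key}. As $2r\tau=\eps$, the set $Y_\lambda=\{x\in\D:\hat V^\lambda(x)\le1+\eps\}$ contains $X$.

Any two of the nonnegative quadratic functions $V^\mu$ are within constant factors of each other, and by \eqref{key} this extends to the $\hat V^\lambda$. Hence all $P^\mu$ and $P_\lambda$ are positive semidefinite, they have the same kernel $\mathcal K$ in $\D$, and $\rho_\lambda\in\operatorname{Im}P_\lambda$. The condition $\Pi\ell\in\operatorname{Im}P^{\mu_1}$ means that $\ell\perp\mathcal K$.

The form $(P^\mu x,x)$ is the function $V^\mu$ for zero observations. So every $h\in\mathcal K$ is the end point of a trajectory with all $f_k=0$ and all $H_kx_k=0$, and therefore $X+\mathcal K=X$. Thus $\hat\sigma=\infty$ unless $\ell\perp\mathcal K$.

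Now let $\ell\perp\mathcal K$. Completing the square gives $\ell(Y_\lambda)=[(\ell,\hat x_\lambda)-\sigma_\lambda,(\ell,\hat x_\lambda)+\sigma_\lambda]$. Hence $I=\bigcap_\lambda\ell(Y_\lambda)\supset\ell(X)$, and $\hat\sigma<\infty$. Let $s\in I$. By \eqref{key}, for each $\lambda$ there is an $x\in\D$ with $(\ell,x)=s$ and $V^\lambda(x)\le1+\eps$. Lemma~\ref{dual}, applied to the affine subspace $\bigcup_{(\ell,x)=s}\A(x)$, gives $s\in\ell(X(1+\eps))$. This proves \eqref{sandwich}.

Finally, let $x_*\in X(1-\delta)$ and $\theta=\delta/(\delta+\eps)$. Convexity of the $J_j$ gives $(1-\theta)x_*+\theta X(1+\eps)\subset X$. Therefore $|I|\le|\ell(X)|/\theta=2(1+\eps/\delta)\hat\sigma$. The claim about the midpoint follows because $I\supset\ell(X)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
\emph{Upper bounds.} Use Theorem~\ref{t1} with $\eps/2$ in place of $\eps$ and with $\delta=1/2$, and return $I=\R$ when $\hat\sigma=\infty$. The state consists of $\Pi$ and $M$ triples $(P^{\mu_i},\rho^{\mu_i},\alpha^{\mu_i})$, that is, of at most $\binom{n+2}2(M+1)$ numbers.

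To check continuity, note that $\Pi$ does not depend on $H_k,y_k$. If all $F_k=E$, the trajectory is a fixed linear function of $\{f_k\}$. Then $V^\mu(x)$ is the minimum, over a fixed affine set of sequences $\{f_k\}$, of a strictly convex quadratic function whose coefficients are continuous in $\{H_k,y_k\}$. So $V^\mu(x)$, and with it the state, is continuous in these data. Now \eqref{count} gives both upper bounds.

\emph{Lower bounds.} For $a\in[1,\infty)^r$ and $\lambda\in\Lambda$ put $\kappa_a(\lambda)=(\sum_ja_j/\lambda_j)^{-1}\le1$. Call vectors $a_1,\dots,a_M\in[1,\infty)^r$ \emph{$\gamma$-independent} if for every $u\in\R^M$ there is a $\lambda\in\Lambda$ with
\[
\Bigl|\sum_ku_k\kappa_{a_k}(\lambda)\Bigr|\ge\gamma\max_k|u_k| .
\]

\begin{lem}\label{indep}
For $r=2$ and every $M\ge1$ there are $M$ vectors that are $\gamma$-independent with $\gamma=e^{-\pi\sqrt M}/(8M)$. For every $r\ge2$ and every integer $K\ge1$ there are $M=K^{2r-2}$ such vectors with $\gamma=e^{-c_rK}$.
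\end{lem}

Fix $M$ vectors that are $\gamma$-independent. We shall prove that every $\eps$-filter satisfies
\begin{equation}\label{low}
D\ge\binom{n+2}2M\qquad\text{whenever}\qquad\eps<c_n\gamma/M .
\end{equation}
For small $\eps$, Lemma~\ref{indep} meets this condition with $K=\lfloor c_rL\rfloor$. If $r=2$, it also meets it with $M=\lfloor(L-5\ln L)^2/\pi^2\rfloor$. So \eqref{low} implies the theorem.

\emph{A test system.} Take $N=M+1$, $F_k=C_k=E$, $B_{-1}=E$, and $B_k=0$ for $k\ge0$. The state is then constant, $x_k=x=f_{-1}$. At step $0$ let $H_0=0$, $y_0=0$ and $W_{j0}=E$, so that each $J_j$ receives the term $|x|^2$.

At step $k=1,\dots,M$ we have $g_k=A_k\xi$, where $A_k=(-H_k,y_k)$ and $\xi=(x,1)$. Let $f_{k-1}$ consist of $r-1$ vectors $h_1,\dots,h_{r-1}$ of the same size as $g_k$. Put $h_r=g_k-\sum_{j<r}h_j$ and
\[
(W_{jk}w_k,w_k)=|h_j|^2/a_{kj} .
\]
We shall always have $\sum_k\|A_k\|^2\le1/32$ in the operator norm.

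At the last step let $H_N=0$, $f_{N-1}\in\R$, $y_N\in\R^r$ and $(W_{jN}w_N,w_N)=f_{N-1}^2+g_{N,j}^2$. All these weights satisfy H2. For $q\in[0,1]^r$, the observation $y_{N,j}=(1-q_j)^{1/2}$ leaves the amount $q_j$ of the $j$th bound to steps $0,\dots,M$. Denote the resulting a-posteriori set by $X[q]$. It lies in the unit ball.

The sum $\sum_j\lambda_j|h_j|^2/a_{kj}$ is least when $h_j=(a_{kj}\kappa_{a_k}(\lambda)/\lambda_j)g_k$, and these multipliers of $g_k$ lie in $[0,1]$. Consequently
\begin{equation}\label{test}
V^\lambda_M(x)=|x|^2+\sum_{k=1}^M\kappa_{a_k}(\lambda)|A_k\xi|^2 .
\end{equation}
Let $q(\lambda,x)$ be the vector of the values $J_j$, taken over steps $0,\dots,M$, at this minimiser. Its entries lie between $|x|^2$ and $|x|^2+|\xi|^2/32$. Directly from the definitions,
\begin{equation}\label{two}
X[q]\subset\{x:V^\lambda_M(x)\le(\lambda,q)\},\qquad x\in X[q(\lambda,x)],\qquad(\lambda,q(\lambda,x))=V^\lambda_M(x),
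\end{equation}
the middle relation holding whenever $q(\lambda,x)\in[0,1]^r$.

Let $\Omega=\{x:3/4\le|x|^2\le7/8\}$. For $x\in\Omega$ we have $q(\lambda,x)\in[3/4,1]^r$. Every $q\in[3/4,1]^r$ gives regular data, whatever the $A_k$ are, because the state $0$ can be explained with $J_j\le1/32+1/4$.

\emph{Two histories that the filter confuses.} Put $\eta=1/(64M)$. Let $U=(U_1,\dots,U_M)$ be a tuple of symmetric matrices of order $n+1$ with $\max_k\|U_k\|=1/2$, and take $A_k=(\eta(E+U_k))^{1/2}$. These tuples form a sphere in a normed space of dimension $\binom{n+2}2M$, and $S_M$ is continuous on it. If $D$ is smaller than this dimension, the Borsuk--Ulam theorem gives a $U$ such that $U$ and $-U$ lead to the same $S_M$.

Mark the objects belonging to $\pm U$ by the index $\pm$. By \eqref{test},
\[
V^\lambda_+(x)-V^\lambda_-(x)=2\eta\sum_k\kappa_{a_k}(\lambda)(U_k\xi,\xi).
\]
Some entry of some $U_k$ has modulus at least $1/(2n+2)$. Apply $\gamma$-independence to the entries in that position. For a suitable $\lambda$, the above quadratic polynomial in $x$ then has a coefficient of modulus at least $\eta\gamma/(n+1)$. Since $\Omega$ has interior points, the maximum modulus on $\Omega$ is a norm on quadratic polynomials. So, after exchanging $U$ and $-U$ if necessary, there is an $x_*\in\Omega$ with
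\[
\Delta:=V^\lambda_+(x_*)-V^\lambda_-(x_*)\ge c_n\gamma/M .
\]

Complete both histories by the same last step, with $q=q_-(\lambda,x_*)$, and take $\ell=\nabla V^\lambda_+(x_*)$. Both sets of data are regular, and the filter returns the same interval $I$ for them. By \eqref{two} we have $x_*\in X_-[q]$, so $(\ell,x_*)\in I$. For $x\in X_+[q]$, convexity and \eqref{two} give
\[
(\ell,x-x_*)\le V^\lambda_+(x)-V^\lambda_+(x_*)\le-\Delta .
\]
Hence $|I|\ge|\ell(X_+[q])|+\Delta$. By \eqref{test} we have $|\ell|\le3$, so $|\ell(X_+[q])|\le6$. Therefore $\eps\ge\Delta/6$, which proves \eqref{low}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t3}]
We use the same test system and the same choice of $M$, which we call $M_*$. Only the constant in the condition $\eps<c_n\gamma/M$ changes.

(a) For $k=1,\dots,M$ take $H_k=\sqrt\eta\,E$ and $y_k=\sqrt\eta\,u_k$, where $u_k\in\R^n$ and $\max_k|u_k|=1/2$. All matrices are now fixed. If $D<nM$, then by the Borsuk--Ulam theorem some $u$ and $-u$ have the same code. For this $u$, formula \eqref{test} reads
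\[
V^\lambda_M(x)=p\,|x-\bar x|^2+\mathrm{const},\quad p=1+\eta\sum_k\kappa_{a_k}(\lambda)\in[1,2],\quad\bar x=\frac\eta p\sum_k\kappa_{a_k}(\lambda)u_k .
\]
Choose $\lambda$ so that $|\bar x|\ge\eta\gamma/(4\sqrt n)$, and note that $|\bar x|\le1/128$. Put $\ell=\bar x/|\bar x|$, $x_*=(3/4)^{1/2}\ell$ and $q=q(\lambda,x_*)$. The data are regular.

By \eqref{two}, the set $X[q]$ contains $x_*$ and lies in the ball with centre $\bar x$ and radius $|x_*|-|\bar x|$. So the right end of $\ell(X[q])$ is $|x_*|$, and its midpoint is at least $|\bar x|$. Replacing $u$ by $-u$ replaces $X[q]$ by $-X[q]$. The common estimate $t$ therefore misses one of the two midpoints by at least $|\bar x|$, and its worst-case error is then at least $\hat\sigma+|\bar x|$. Since $\hat\sigma\le1$, we get $\eps\ge|\bar x|\ge c_n\gamma/M$, a contradiction.

(b) Use the state $(x,\tilde x_k)$, with a constant $x\in\R^{n-1}$, $\tilde x_0=0$ and $\tilde x_k=f_{k-1}\in\R$ for $k\ge1$. At step $0$ take $x=f_{-1}$ and the observation $0=x+g_0$, both with unit weights. Give each row of each $A_k$ its own step, with a scalar observation of the form $y=(h,x)+\tilde x+g$ and the weights $Q=1/a_{k1}$, $R=1/a_{k2}$. Then $f+g$ is the corresponding entry of $A_k\xi$, so \eqref{test} holds after minimisation over the auxiliary coordinate.

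At the last step observe $(\tilde x+g^{(1)},g^{(2)})=((1-q_1)^{1/2},(1-q_2)^{1/2})$, with $Q=1$ and $R=\operatorname{diag}(\theta^{-2},1)$, where $\theta>0$. The choice $g^{(1)}=0$ reproduces the former last step. This preserves regularity and, for the $x$-components, the middle relation in \eqref{two}. Every admissible choice has $|g^{(1)}|\le\theta$ and hence $f^2\ge1-q_1-2\theta$. So the inclusion in \eqref{two} holds with $(\lambda,q)+2\theta$ on the right. Take $\theta=\Delta/4$ and extend $\ell$ by a zero coordinate. The proof of \eqref{low} now applies with $\Delta/2$ and $n-1$ in place of $\Delta$ and $n$.

(c) Given $D$, take any family from Lemma~\ref{indep} with $nM>D$. Repeat the proof of (a) with $q=q(\lambda,\bar x)$. By \eqref{two}, the a-posteriori sets for $u$ and $-u$ are the points $\bar x$ and $-\bar x$. The common interval $I$ would have length zero and contain both $|\bar x|>0$ and $-|\bar x|$.
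\end{proof}

The constant $\pi^2$ enters both Lemma~\ref{interp} and Lemma~\ref{indep} through the following estimate.

\begin{lem}\label{blaschke}
For $z_1,\dots,z_K>0$ put
\[
b(z)=\prod_{i=1}^K\frac{z-z_i}{z+z_i},\qquad\omega(z)=\frac{\sqrt z}{1+z},\qquad Z=\sup_{z>0}\omega(z)|b(z)| .
\]
Then $Z\ge\frac12e^{-\pi\sqrt K/2}$. Conversely, for every $R\ge2$ there are $K\le R^2/\pi^2$ distinct points for which $Z=O(Re^{-R/2})$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{interp}]
Note that $v$ is homogeneous of degree one, that $\sum_j\nu_j\le2$, and that all ratios $\nu_i/\nu_j$ lie in $[\tau/2,2/\tau]$. Let $\Lin$ be the linear subspace parallel to $\A$.

\emph{Arbitrary $r$.} The points $\nu/\nu_r$ are covered by at most $c_rL^{r-1}$ boxes of the form
\[
\{u:\ u_r=1,\ |u_j-\mu_j|\le\mu_j/2\text{ for }j<r\},
\]
where $\mu_r=1$ and the other coordinates of $\mu$ are integer powers of $3$. Fix one box and use the inner product $\langle\cdot,\cdot\rangle$ of the form $\sum_j\mu_jJ_j$. Then $\sum_ju_jJ_j(w)=\langle(E+T)w,w\rangle$, where $T$ is self-adjoint, affine in $u$ and of norm at most $1/2$. In particular $v(u)\ge v(\mu)/2$.

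Let $G$ be the orthogonal projector onto $\Lin$. Since $Gw_\mu=0$,
\[
v(u)=v(\mu)+\langle Tw_\mu,w_\mu\rangle-\langle(E+GTG)^{-1}GTw_\mu,GTw_\mu\rangle .
\]
Replace the inverse by $\sum_{i=0}^{K-2}(-GTG)^i$. This gives a polynomial in $u_1,\dots,u_{r-1}$ of degree at most $K$ that differs from $v$ on the box by at most $2^{-K}v(\mu)$.

Such polynomials form a space of dimension $m=\binom{K+r-1}{r-1}$. Choose $m$ nodes in the box that maximise the modulus of the interpolation determinant. By Cramer's rule, the Lagrange polynomials of these nodes are bounded by $1$ on the box. So the interpolant of $v$ differs from $v(u)$ by at most $(1+m)2^{-K}v(\mu)\le2(1+m)2^{-K}v(u)$. Take $u=\nu/\nu_r$ and multiply by $\nu_r$. Since $v(\nu)\le2\|w_\nu\|^2$, it suffices to have $4(1+m)2^{-K}\le\tau/2$, and this holds for some $K\le c_rL$. All boxes together contain at most $c_rL^{2r-2}$ nodes. Neither the nodes nor the coefficients depend on $\A$ or the $J_j$.

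\emph{The case $r=2$.} Now use the inner product of $\|\cdot\|^2=J_1+J_2$. Write $J_1(w)=\langle Tw,w\rangle$ with $0\le T\le E$, and $\A=a+\Lin$ with $a\perp\Lin$. Let $e_i$ be an orthonormal basis of $\Lin$ that diagonalises $J_1$ on $\Lin$, and put $\theta_i=J_1(e_i)$, $\beta_i=\langle Ta,e_i\rangle$. For $w=a+\sum_it_ie_i$,
\[
J_1(w)=J_1(a)+\sum_i(2\beta_it_i+\theta_it_i^2),\qquad J_2(w)=J_2(a)+\sum_i\bigl(-2\beta_it_i+(1-\theta_i)t_i^2\bigr).
\]
Both expressions are nonnegative for all $t_i$. Hence $\beta_i=0$ when $\theta_i\in\{0,1\}$, and we discard these indices. For the same reason $\sum\beta_i^2/\theta_i\le J_1(a)$ and $\sum\beta_i^2/(1-\theta_i)\le J_2(a)$. Put
\[
s_i=\frac{\theta_i}{1-\theta_i},\qquad m_i=\frac{\beta_i^2}{\theta_i(1-\theta_i)},\qquad\text{so that}\qquad\sum_im_i\le\|a\|^2 .
\]
For $u>0$, the minimiser of $J_1+uJ_2$ has $t_i^2=m_is_i(1-u)^2/(u+s_i)^2$, and the minimum is
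\begin{equation}\label{stieltjes}
\begin{split}
h(u):=v(1,u)&=J_1(a)+uJ_2(a)-\sum_i\frac{m_is_i(1-u)^2}{(1+s_i)(u+s_i)}\\
&=(\text{an affine function of }u)-\sum_i\frac{m_is_i(1+s_i)}{u+s_i}.
\end{split}
\end{equation}
Let $z=\nu_2/\nu_1$, so that $v(\nu)=\nu_1h(z)$. We have $(z+s)^2+s(1-z)^2=(1+s)(z^2+s)$ and $(z^2+s)(z+s)^2\ge z^2s(1+s)$. Therefore
\begin{equation}\label{energy}
\|w_\nu\|^2\ge\sum_im_i\Bigl(1+\frac{s_i(1-z)^2}{(z+s_i)^2}\Bigr)\ge\sum_i\frac{m_i(1+s_i)^2z^2s_i}{(z+s_i)^4}.
\end{equation}

By Lemma~\ref{blaschke} with $R=L+2\ln L+O(1)$, there is a product $b$ with at most $L^2/\pi^2+O(L\ln L)$ zeros, all simple, such that $Z^2\le\tau/2$. Add to these zeros the $O(L)$ terms in $[\tau/2,4/\tau]$ of a two-sided geometric progression with ratio $2^{1/4}$ that avoids them. The vectors $\mu_i$ are the vectors $(1,\zeta)$, where $\zeta$ runs through all these nodes.

If $z$ is a node, then $v(\nu)$ is recovered exactly. Otherwise choose four terms $\zeta_1,\dots,\zeta_4$ of the progression in $[z,2z]$, and put
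\[
p(u)=\frac{b(u)}u\prod_{l=1}^4(u-\zeta_l).
\]
The rational function $h(u)/(p(u)(u-z))$ is $O(u^{-3})$ at infinity, so its residues add up to zero. By \eqref{stieltjes}, this means that
\begin{equation}\label{residue}
h(z)-\sum_{\zeta:\,p(\zeta)=0}\frac{p(z)}{p'(\zeta)(z-\zeta)}\,h(\zeta)=-\sum_i\frac{m_is_i(1+s_i)}{z+s_i}\,\frac{p(z)}{p(-s_i)},
\end{equation}
where $1/p=0$ at the poles of $p$. Let the $\phi_i(\lambda)$ be the coefficients of the $h(\zeta)$ in the sum on the left, multiplied by $\nu_1$, and let them be zero at the unused nodes. They do not depend on $\A$ or the $J_j$.

Since $1/b(-s)=b(s)$, $|z-\zeta_l|\le z$ and $s+\zeta_l\ge z+s$, for $s>0$ we have
\[
\Bigl|\frac{p(z)}{p(-s)}\Bigr|\le|b(z)b(s)|\,\frac{sz^3}{(z+s)^4}\le Z^2\,\frac{(1+z)(1+s)}{\sqrt{zs}}\,\frac{sz^3}{(z+s)^4}.
\]
Multiply \eqref{residue} by $\nu_1\le2/(1+z)$. By \eqref{energy}, the interpolation error is at most
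\[
Z^2\sum_i\frac{m_i(1+s_i)^2z^2s_i}{(z+s_i)^4}\cdot\frac{2\sqrt{zs_i}}{z+s_i}\le\frac\tau2\|w_\nu\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{dual}]
The set $\{(J_1(w),\dots,J_r(w)):w\in\A\}+[0,\infty)^r$ is convex, and it is closed because $\sum_jJ_j$ is positive definite. Suppose that it does not contain $\beta\one$. Strict separation gives a $\lambda\ge0$ with $\sum_j\lambda_j=1$ and $\beta':=\inf_\A\sum_j\lambda_jJ_j>\beta$. For small $t>0$, the point $(1-t)\lambda+t\one/r$ lies in $\Lambda$, and the value of $v$ there is at least $(1-t)\beta'>\beta$. This contradicts the hypothesis.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{indep}]
\emph{The case $r=2$.} Choose $z_1,\dots,z_M>0$ that maximise
\[
\prod_i\omega(z_i)\prod_{i<k}\frac{|z_i-z_k|}{z_i+z_k}.
\]
The maximum exists because all factors are at most $1$ and $\omega$ vanishes at $0$ and $\infty$. It is positive, so the points are distinct. Put $b_i=\prod_{k\ne i}(z_i-z_k)/(z_i+z_k)$. Maximality in the variable $z_i$ and Lemma~\ref{blaschke} give $\omega(z_i)|b_i|\ge\frac12e^{-\pi\sqrt M/2}$.

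Take $a_k=(1+1/z_k,\,1+z_k)$ and $\lambda^{(i)}=(1,z_i)/(1+z_i)$. Then
\[
\kappa_{a_k}(\lambda^{(i)})=\omega(z_i)\omega(z_k)\frac{\sqrt{z_iz_k}}{z_i+z_k}.
\]
By Cauchy's determinant formula (see \cite{schechter}), the inverse of the matrix $(1/(z_i+z_k))$ has the entries $4z_iz_k/((z_i+z_k)b_ib_k)$. Hence the entries of the inverse of $(\kappa_{a_k}(\lambda^{(i)}))$ have the moduli
\[
\frac{4\sqrt{z_iz_k}}{z_i+z_k}\cdot\frac1{\omega(z_i)|b_i|\,\omega(z_k)|b_k|}\le8e^{\pi\sqrt M}.
\]
So $\max_k|u_k|\le8Me^{\pi\sqrt M}\max_i|\sum_ku_k\kappa_{a_k}(\lambda^{(i)})|$, as required.

\emph{Arbitrary $r$.} Put $d=r-1$; implied constants below depend only on $r$. Let $\sigma$ run through the $M=K^{2d}$ points of $K^{-1}\mathbb Z^d\cap[0,K)^d$, and take $a_\sigma=(e^{\sigma_1},\dots,e^{\sigma_d},1)$. Parametrise $\Lambda$ by $t\in\R^d$ with $t_j=\ln(\lambda_j/\lambda_r)$. Then
\[
\kappa_{a_\sigma}(\lambda)=(\lambda_1\cdots\lambda_r)^{1/r}\,e^{-\sum_j\sigma_j/r}\,\psi(t-\sigma),\qquad\psi(t)=\frac{e^{-\sum_jt_j/r}}{1+\sum_je^{-t_j}} .
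\]
The value $\psi(t)$ is the geometric mean of $e^{-t_1},\dots,e^{-t_d},1$ divided by their sum. Hence $0<\psi(t)\le e^{-|t|_\infty/r}$. The substitution $s_j=e^{-t_j}$ and Dirichlet's integral give the Fourier transform
\[
\hat\psi(\xi)=\int_{\R^d}\psi(t)e^{-i(\xi,t)}dt=\Gamma\Bigl(\frac1r-i\sum_j\xi_j\Bigr)\prod_{j=1}^d\Gamma\Bigl(\frac1r+i\xi_j\Bigr).
\]
The function $\Gamma$ has no zeros, so Stirling's formula yields $|\hat\psi|\ge e^{-O(K)}$ on the cube $[-\pi K,\pi K]^d$.

Let $\max_\sigma|u_\sigma|=1$. Put $\tilde u_\sigma=u_\sigma e^{-\sum_j\sigma_j/r}$ and $\Psi(t)=\sum_\sigma\tilde u_\sigma\psi(t-\sigma)$. Then $e^{-K}\le\max|\tilde u_\sigma|\le1$. The exponentials $e^{-i(\xi,\sigma)}$ are orthogonal on the above cube, so Plancherel's theorem gives $\|\Psi\|_{L^2}^2\ge e^{-O(K)}$. Also $\|\Psi\|_{L^1}\le M\|\psi\|_{L^1}$. Hence $|\Psi(t)|\ge e^{-O(K)}$ at some point $t$.

Since $|\Psi(t)|\le Me^{-(|t|_\infty-K)/r}$, this point satisfies $|t|_\infty=O(K)$. The corresponding $\lambda$ has $\lambda_j\ge e^{-2|t|_\infty}/r\ge e^{-O(K)}$ for all $j$. Therefore
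\[
\Bigl|\sum_\sigma u_\sigma\kappa_{a_\sigma}(\lambda)\Bigr|=(\lambda_1\cdots\lambda_r)^{1/r}|\Psi(t)|\ge e^{-O(K)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{blaschke}]
Put $t_i=\ln z_i$ and $\chi(u)=-\ln\tanh(|u|/2)=2\sum_{k\text{ odd}}e^{-k|u|}/k$. Then
\[
-\ln|b(e^t)|=\sum_i\chi(t-t_i),\qquad\int_\R\chi=\frac{\pi^2}2,\qquad\tfrac12e^{-|t|/2}\le\omega(e^t)\le e^{-|t|/2}.
\]
Averaging $\ln(\omega|b|)(e^t)$ over $t\in[-R,R]$ gives $\ln Z\ge-\ln2-R/4-K\pi^2/(4R)$. The choice $R=\pi\sqrt K$ proves the first claim for $K\ge1$. For $K=0$ we have $Z=1/2$.

For the second claim let $m(u)=\max(R-|u|,0)/\pi^2$, a density of total mass $R^2/\pi^2$. Let the $t_i$ be the points of $(-R,R)$ at which $\int_{-R}^tm$ is an integer. Every open interval $J$ contains at least $\int_Jm-1$ of them. Put $\chi_R=\min(\chi,\ln R)$. The sets $\{\chi>v\}$ are intervals, so integration over the levels $0<v<\ln R$ gives
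\[
\sum_i\chi(t-t_i)\ge\int\chi_R(t-u)m(u)\,du-\ln R\ge m(t)\int\chi_R-\frac1{\pi^2}\int|u|\chi(u)\,du-\ln R .
\]
On $(0,\infty)$ the function $\chi$ is its own inverse, so $\int(\chi-\chi_R)=2\int_{\ln R}^\infty\chi=O(1/R)$. For $|t|\le R$ the sum is therefore at least $(R-|t|)/2-\ln R-O(1)$, which gives $\omega(e^t)|b(e^t)|=O(Re^{-R/2})$. For $|t|>R$ it is enough to note that $|b(e^t)|\le1$ and $\omega(e^t)\le e^{-R/2}$.
\end{proof}

\end{document}
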